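\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Xm}{X_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bth}{\bar\theta}
\newcommand{\vth}{\vartheta}

\title{How Much GRPO Gains from Normalization:\\ Sharp Last-Iterate Rates beyond Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group Relative Policy Optimization (GRPO) divides the policy gradient of each prompt by the standard deviation of its reward. For log-linear policies with mutually orthogonal prompts, \citet{ge} bound the squared gradient at the best of $T$ iterates by $O(1/T)$ times a factor measured along the trajectory. We determine the true rates. In the same setting and with the same step size, the last iterate has squared gradient $O(T^{-2})$ on every prompt, and $O(T^{-4})$ on every prompt that the policy class can solve. On the latter prompts REINFORCE is provably no faster than $T^{-2}$. We then replace orthogonality by compatibility, the requirement that the per-prompt optima can be approached together. It is necessary for a per-prompt guarantee that gives up on no prompt, and under it unmodified GRPO attains the same exponents almost surely. On every realizable instance its rate is exactly $\Theta(T^{-4})$. Finally, with $G$ sampled rollouts per prompt, we show that the realizable rate is $T^{-4}+G^{-1}T^{-2}$ up to logarithms.
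\end{abstract}

\section{Introduction}
Reinforcement learning with verifiable rewards (RLVR) is now a standard stage in training language models to reason, and GRPO \citep{shao} is its most common algorithm. In its on-policy form, GRPO differs from REINFORCE with a baseline \citep{williams} in one step: the update for a prompt is divided by the standard deviation of the rewards on that prompt.

\citet{ge} interpret this step as an adaptation to local curvature. Their main result (Theorem~3.2 there) concerns log-linear policies whose $n$ prompts have orthogonal feature matrices of norm at most $\Xm$. It states that the success probability $J_i$ of prompt $i$ satisfies
\begin{equation}\label{eq:ge}
\min_{t<T}\E\norm{\nabla J_i(\theta_t)}^2\le \frac{2n(1-J_i(\theta_0))\Xm^2}{T}\,C(i,T),
\end{equation}
where $C(i,T)$ is $5/2$ times the time average of an assumed bound on the reward standard deviation. Their bound for REINFORCE has $1$ in place of $C(i,T)$. Without orthogonality they obtain $O(T^{-1/2})$ for an importance-sampling variant, IS-GRPO. These results compare upper bounds, so they do not show that either algorithm is faster. A scalar differential equation for a single prompt suggests that the gain is polynomial in $T$ \citep{rad}. This leads to the question:
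\begin{center}
\textit{At what rate does GRPO converge when many prompts share one parameter vector?}
\end{center}

Our answer rests on the fact that the odds of failure on a prompt are a sum of exponentials of linear functions. The gradient of such a sum controls its suboptimality. Moreover, the gradients of several such sums cannot nearly cancel, at any point, unless their infima are in conflict. Our contributions are the following; see also Table~\ref{tab}.
\begin{itemize}[leftmargin=*]
\item \textbf{Explicit rates under orthogonality.} We replace \eqref{eq:ge} by a non-asymptotic last-iterate bound with no trajectory-dependent factor. It also bounds the gap to the best policy in the class. A lower bound for REINFORCE turns the comparison into a separation (Theorems~\ref{thm:re} and~\ref{thm:orth}).
\item \textbf{The same exponents without orthogonality.} We show that compatibility of the prompts is equivalent to a uniform bound on gradient cancellation. Under this assumption we obtain almost sure rates for unmodified GRPO from every initialization (Lemma~\ref{lem:cancel} and Theorem~\ref{thm:main}).
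\item \textbf{The effect of the group size.} For sampled rollouts on realizable instances, we prove upper and lower bounds that match in $T$ and $G$ up to logarithms (Theorem~\ref{thm:group}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Rates for the squared gradient norm with exact per-prompt gradients.}\label{tab}
\begin{tabular}{llll}
\toprule
Setting & \citet{ge}, best iterate & GRPO, this paper & REINFORCE\\
\midrule
Orthogonal, any prompt & $O(C(i,T)/T)$ & $O(T^{-2})$, last iterate & \\
Orthogonal, solvable prompt & $O(C(i,T)/T)$ & $O(T^{-4})$, last iterate & $\Omega(T^{-2})$\\
Compatible & $O(T^{-1/2})$, IS-GRPO & $O(T^{-2})$, best iterate, a.s. & \\
Realizable & $O(T^{-1/2})$, IS-GRPO & $\Theta(T^{-4})$, last iterate, a.s. & $\Omega(T^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related works.} Appendix~\ref{app:rel} discusses earlier analyses of GRPO and of softmax policy gradient, and credits the techniques that we borrow.

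\section{Preliminaries and Problem Settings}
\paragraph{Notation.} We write $[m]=\{1,\dots,m\}$, and $\norm{\cdot}$ for the Euclidean and spectral norms. The symbol $\E_t$ denotes expectation given everything that happened before the prompt of iteration $t$ was drawn.

\subsection{Problem Setup}
\paragraph{RLVR.} There are $n$ prompts $q_i$ and $K\ge2$ outputs $o_j$, and rewards lie in $\{0,1\}$. Let $J_i(\theta)$ be the probability that the policy $\pi_\theta$ is rewarded on $q_i$. The objective is $J=\frac1n\sum_iJ_i$. As in \citet{ge}, the following is assumed throughout.

\begin{assumption}[Unique correct answer]\label{a:unique}
Each prompt $q_i$ has exactly one rewarded output $o_{a_i}$.
\end{assumption}

\paragraph{Policy parametrization.} The policy is log-linear: $\pi_\theta(o_j\mid q_i)\propto\exp(b_{ij}+x_{ij}^\top\theta)$ with $\theta\in\mathbb R^d$. The fixed offsets $b_{ij}$ are arbitrary; \citet{ge} take them to be zero. Let $X_i$ have rows $x_{ij}^\top$, let $X$ be the matrix obtained by stacking $X_1,\dots,X_n$, and let $\Xm=\max_i\norm{X_i}>0$. From now on $j$ ranges over the wrong answers of the prompt in question. Define
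\[
z_{ij}=x_{ia_i}-x_{ij},\qquad s_{ij}(\theta)=e^{b_{ij}-b_{ia_i}-z_{ij}^\top\theta},\qquad S_i=\sum_js_{ij},\qquad u_i=-\log S_i .
\]
Then $J_i=1/(1+S_i)$ and $\norm{z_{ij}}\le R:=\sqrt2\Xm$. The reward variance is $V_i=\sigma_i^2=J_i(1-J_i)$, and $\bar V=\frac1n\sum_iV_i$. Differentiation gives
\begin{equation}\label{eq:grad}
\nabla u_i=\sum_j\frac{s_{ij}}{S_i}z_{ij},\qquad \nabla J_i=V_i\nabla u_i .
\end{equation}

\paragraph{Optimal values and margins.} Put $J_i^*=\sup J_i$, $S_i^*=\inf S_i$ and $\sigma_i^*=\sqrt{J_i^*(1-J_i^*)}$. Prompt $i$ is \emph{solvable} if $J_i^*=1$, and the instance is \emph{realizable} if $\sup J=1$. Let $\gamma$ be the distance from the origin to the convex hull of all the $z_{ij}$. Realizability is equivalent to $\gamma>0$, and \eqref{eq:grad} gives
\begin{equation}\label{eq:sandwich}
\gamma\bar V\le\norm{\nabla J}\le R\bar V .
\end{equation}
For a single prompt, consider the convex hulls of nonempty subsets of $\{z_{ij}\}_j$ that miss the origin. Let $\gamma_i\in(0,R]$ be the least distance from the origin to one of them, with $\gamma_i=R$ if there is none. This number is positive for every prompt. If prompt $i$ is solvable, $\gamma_i$ is its usual margin and $\norm{\nabla u_i}\ge\gamma_i$.

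\subsection{GRPO}
At iteration $t$ a prompt $i_t$ is drawn uniformly from $[n]$, independently of the past. Until Section~\ref{sec:group} its gradient is computed exactly, so the algorithms are those of \citet{ge}:
\[
\text{REINFORCE:}\quad\theta_{t+1}=\theta_t+\eta\nabla J_{i_t}(\theta_t),\qquad\qquad
\text{GRPO:}\quad\theta_{t+1}=\theta_t+\eta\, g_{i_t}(\theta_t),
\]
where $g_i=\nabla J_i/\sigma_i=\sigma_i\nabla u_i$. As \citet{davis} observed, $g_i$ is the gradient of $F_i=2\arcsin\sqrt{J_i}$. We write $\Phi=\sum_iF_i$. Our lower bounds involve $\kappa=2(e^{\eta R^2/2}-1)$, which is below $13$ when $\eta\le2/\Xm^2$.

\section{Theoretical Results}
We first describe the landscape of a single prompt. We then treat orthogonal prompts, and after that interacting ones.

\subsection{Local Geometry of the Objective Function}
\begin{lemma}[Smoothness]\label{lem:smooth}
For all $i$, $\theta$ and $y$,
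\[
0\le-y^\top\nabla^2u_i(\theta)y\le\tfrac12\norm{X_iy}^2,\qquad |y^\top\nabla^2F_i(\theta)y|\le\tfrac12\norm{X_iy}^2 .
\]
Moreover, $u_i$ and $\log V_i$ are $R$-Lipschitz.
\end{lemma}

\begin{lemma}[Gradient domination]\label{lem:loj}
For all $i$ and $\theta$, $\norm{\nabla u_i}\ge\gamma_i(1-S_i^*/S_i)$. Equivalently,
\[
\norm{\nabla J_i}\ge\gamma_i\frac{J_i}{J_i^*}(J_i^*-J_i).
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:geo}. The second is a known duality inequality for sums of exponentials \citep{burgisser}, read as a statement about policies.

\subsection{Convergence under the Orthogonal Representation Assumption}
\begin{assumption}[Orthogonal representation]\label{a:orth}
$X_iX_k^\top=0$ whenever $i\ne k$.
\end{assumption}

\begin{theorem}[Lower bound for REINFORCE per prompt]\label{thm:re}
Under Assumptions~\ref{a:unique} and~\ref{a:orth}, let prompt $i$ be solvable. For every $\eta>0$ and every $T$, REINFORCE satisfies
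\[
\E[1-J_i(\theta_T)]\ge\Big(\frac1{V_i(\theta_0)}+\frac{\kappa T}n\Big)^{-1},\qquad
\E\norm{\nabla J_i(\theta_T)}^2\ge\gamma_i^2\Big(\frac1{V_i(\theta_0)}+\frac{\kappa T}n\Big)^{-2}.
\]
\end{theorem}

\begin{theorem}[Last-iterate rate of GRPO per prompt]\label{thm:orth}
Under Assumptions~\ref{a:unique} and~\ref{a:orth}, let $0<\eta\le2/\Xm^2$ and let $i$ be any prompt. Suppose that $T$ is large enough that
\[
\beta:=\frac{96n}{\eta\gamma_i^2T}\le\frac{\sqrt{J_i(\theta_0)}}5 .
\]
Then, with probability at least $1-e^{-T/(8n)}$, GRPO satisfies
\[
J_i^*-J_i(\theta_T)\le2\sigma_i^*\beta+\beta^2,\qquad
\norm{\nabla J_i(\theta_T)}\le\gamma_i(\sigma_i^*\beta+\beta^2).
\]
In particular, $\E\norm{\nabla J_i(\theta_T)}^2\le\gamma_i^2(\sigma_i^*\beta+\beta^2)^2+R^2e^{-T/(8n)}$.
\end{theorem}
The proofs are in Appendix~\ref{app:orth}.

\begin{remark}
The step size $2/(5\Xm^2)$ of \eqref{eq:ge} is allowed. If $\sigma_i^*>0$, the right side of \eqref{eq:ge} has order $T^{-1}$, and we obtain $T^{-2}$. If $\sigma_i^*=0$ we obtain $T^{-4}$, whereas \eqref{eq:ge} cannot go below order $T^{-2}$ because $C(i,T)\ge\sigma_i(\theta_0)/T$. On these solvable prompts the failure probability is $O(T^{-2})$ for GRPO and $\Omega(T^{-1})$ for REINFORCE. Unlike \eqref{eq:ge}, our constants involve the margin.

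The term $\sigma_i^*\beta$ is needed. Take $n=d=1$, $S_1(\theta)=1+e^{-\theta}$ and $\theta_0=0$. Then $0\le\theta_{t+1}-\theta_t\le\eta e^{-\theta_t}$, so $e^{\theta_t}=O(t)$. The gap and the gradient both have order $e^{-\theta_t}=\Omega(1/t)$.
\end{remark}

\subsection{Removing the Orthogonality Assumption}
Orthogonality prevents any two prompts from sharing a feature direction. We ask only that their optima do not conflict.

\begin{assumption}[Compatibility]\label{a:comp}
$\sup_\theta J(\theta)=\frac1n\sum_iJ_i^*$.
\end{assumption}

The suprema need not be attained, and the prompts need not be solvable. Although the assumption concerns only optimal values, it controls interference at every point.

\begin{lemma}[No cancellation]\label{lem:cancel}
Assumption~\ref{a:comp} holds if and only if there is $\rho\in[1,\infty)$ such that
\begin{equation}\label{eq:rho}
\sum_i\lambda_i^2\norm{\nabla J_i(\theta)}^2\le\rho\,\Big\lVert\sum_i\lambda_i\nabla J_i(\theta)\Big\rVert^2
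\qquad\text{for all }\theta\in\mathbb R^d\text{ and }\lambda\in[0,\infty)^n .
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:geo}. We let $\rho$ be the least such constant. Orthogonal instances are compatible, with $\rho=1$ and $\norm X=\Xm$. Realizable instances are compatible, with $\rho\le R^2/\gamma^2$ by \eqref{eq:grad}.

\begin{theorem}[Lower bound for REINFORCE without orthogonality]\label{thm:re2}
Under Assumption~\ref{a:unique}, for every $\eta>0$ and every sequence of prompts, REINFORCE satisfies $\bar V(\theta_t)\ge(\bar V(\theta_0)^{-1}+n\kappa t)^{-1}$. Hence $1-J(\theta_t)=\Omega(t^{-1})$, and on realizable instances $\norm{\nabla J(\theta_t)}^2=\Omega(t^{-2})$.
\end{theorem}

\begin{theorem}[Convergence of GRPO without orthogonality]\label{thm:main}
Under Assumptions~\ref{a:unique} and~\ref{a:comp}, let $0<\eta\le2/(\rho\norm X^2)$. For every $\theta_0$, GRPO satisfies
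\begin{equation}\label{eq:sum}
\sum_{t=0}^\infty\E\sum_{i=1}^n\frac{\norm{\nabla J_i(\theta_t)}^2}{V_i(\theta_t)}\le\frac{7n^2\rho}\eta .
\end{equation}
Moreover, almost surely each $J_i(\theta_t)$ converges to a limit $\ell_i\in\{0,J_i^*\}$, and the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\ell_i\in\{0,1\}$, then $|J_i(\theta_t)-\ell_i|=O(t^{-2})$ and $\norm{\nabla J_i(\theta_t)}^2=O(t^{-4})$.
\item If $0<\ell_i<1$, then $J_i^*-J_i(\theta_t)=O(t^{-1})$ and $\norm{\nabla J_i(\theta_t)}^2=O(t^{-2}\log^2t)$.
\item $\min_{t\le T}\sum_i\norm{\nabla J_i(\theta_t)}^2=O(T^{-2})$.
\item If the instance is realizable, then $\norm{\nabla J(\theta_t)}^2=\Theta(t^{-4})$.
\end{enumerate}
The implied constants depend on the instance and on $\eta$, and the bounds hold from a random finite time on.
\end{theorem}

The case $\ell_i=0$ is a prompt lost to interference. The next result says how much negative correlation can be tolerated before this becomes possible.

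\begin{corollary}[Global optimality]\label{cor:global}
In the setting of Theorem~\ref{thm:main}, suppose that the instance is realizable and that $z_{ij}^\top z_{kl}>-\gamma^2$ for all $i\ne k$ and all $j,l$. Then for every $\theta_0$, almost surely, $1-J(\theta_t)=\Theta(t^{-2})$. The statement is false if $-\gamma^2$ is replaced by $-c\gamma^2$ for any $c>1$.
\end{corollary}
These three results are proved in Appendix~\ref{app:main}.

\begin{remark}
Compatibility is necessary in the following sense. Suppose that some algorithm makes every $\nabla J_i$ tend to zero while keeping every $J_i$ bounded away from zero. Lemma~\ref{lem:loj} then forces $J_i\to J_i^*$ for all $i$, so Assumption~\ref{a:comp} holds. Note also that on orthogonal instances Theorems~\ref{thm:orth} and~\ref{thm:main} allow exactly the same step sizes.
\end{remark}

\section{Finite Groups of Rollouts}\label{sec:group}
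In practice GRPO draws $G\ge2$ independent outputs $o^{(1)},\dots,o^{(G)}$ from $\pi_{\theta_t}(\cdot\mid q_{i_t})$. If their rewards $r^{(k)}$ have mean $\hat p$, the update is
\[
\theta_{t+1}=\theta_t+\frac\eta G\sum_{k=1}^G\frac{r^{(k)}-\hat p}{\sqrt{\hat p(1-\hat p)}}\,\nabla\log\pi_{\theta_t}(o^{(k)}\mid q_{i_t}),
\]
and no step is taken when $\hat p\in\{0,1\}$. We let $G=\infty$ denote exact GRPO. We also consider IS-GRPO \citep{ge}, which draws $i_t$ with probability proportional to $\sigma_i(\theta_t)$ and moves by $\frac\eta2g_{i_t}(\theta_t)$.

\begin{theorem}[Rates with $G$ rollouts]\label{thm:group}
Under Assumption~\ref{a:unique}, let the instance be realizable. Let $\eta>0$ be arbitrary, $2\le G\le\infty$ and $\delta\in(0,1)$. Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the run. Put $p_{\min}=\min_iJ_i(\theta_0)$, $\bar V_0=\bar V(\theta_0)$ and
\[
\varepsilon=\frac{4\log T+2\log(1/p_{\min})+1+\eta R^2}{\delta\eta\gamma^2T}.
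\]
Each of the following inequalities holds with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For GRPO, $\norm{\nabla J(\theta_\tau)}\le R\,(32n\varepsilon^2+3\varepsilon/\sqrt G)$. For IS-GRPO, $\norm{\nabla J(\theta_\tau)}\le4R\varepsilon^2$.
\item For GRPO, $\norm{\nabla J(\theta_\tau)}\ge\gamma\delta^2(\bar V_0^{-1/2}+\kappa T)^{-2}$ and $\norm{\nabla J(\theta_\tau)}\ge\gamma\delta(\bar V_0^{-1}+\kappa\sqrt G\,T)^{-1}$.
\item If the division by $\sqrt{\hat p(1-\hat p)}$ is omitted, then $\norm{\nabla J(\theta_\tau)}\ge\gamma\delta(\bar V_0^{-1}+\kappa T)^{-1}$, whatever $G$ is.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:group}.

\begin{remark}
For a fixed instance, step size and confidence level, the gradient norm of GRPO has order $T^{-2}+(\sqrt G\,T)^{-1}$ up to logarithms, uniformly in $G$. Normalization therefore gains at least a factor of order $\min\{T,\sqrt G\}$, again up to logarithms. With a fixed group size the faster exponent is eventually lost. The bound for IS-GRPO has no factor $n$.
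\end{remark}

\section{Conclusion}
With exact gradients, normalization squares the convergence rate on problems that the policy class can solve. This holds for the last iterate of the unmodified algorithm and does not depend on orthogonality. With sampled rollouts the group size determines how long the faster rate lasts.

\paragraph{Limitation.} We treat log-linear policies with one correct answer per prompt, and we report no experiments. The rates in Theorem~\ref{thm:main} are asymptotic, and its step size shrinks as interference grows. The lower bounds concern constant step sizes. On incompatible instances we do not improve the $O(T^{-1/2})$ guarantee of \citet{ge} for IS-GRPO.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.42525(2026)]{lost} Solvable yet lost: A sharp theory of learning from binary rewards. Preprint, arXiv:2612.42525.
\bibitem[Bay and Yearick(2026)]{bay} Y.~Y. Bay and K.~A. Yearick. GRPO, Dr.\ GRPO, and DAPO are three operations on one number: The group-standard-deviation identity. arXiv:2607.00152, 2026.
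\bibitem[B\"urgisser et~al.(2019)]{burgisser} P.~B\"urgisser, C.~Franks, A.~Garg, R.~Oliveira, M.~Walter, and A.~Wigderson. Towards a theory of non-commutative optimization. \emph{FOCS}, 2019.
\bibitem[Davis and Recht(2025)]{davis} D.~Davis and B.~Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.
\bibitem[Ge et~al.(2026)]{ge} C.~Ge, C.~H. Yin, H.~Liang, and J.~Zhang. Why GRPO needs normalization: A local-curvature perspective on adaptive gradients. arXiv:2601.23135, 2026.
\bibitem[Heckel et~al.(2026)]{heckel} R.~Heckel et al. Asymmetric prompt weighting for reinforcement learning with verifiable rewards. arXiv:2602.11128, 2026.
\bibitem[Ji and Telgarsky(2019)]{ji} Z.~Ji and M.~Telgarsky. The implicit bias of gradient descent on nonseparable data. \emph{COLT}, 2019.
\bibitem[Lin et~al.(2025)]{lin} M.~Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155, 2025.
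\bibitem[Mei et~al.(2020)]{mei} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.
\bibitem[Mei et~al.(2021)]{mei21} J.~Mei, Y.~Gao, B.~Dai, C.~Szepesv\'ari, and D.~Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. \emph{ICML}, 2021.
\bibitem[Mousavi-Hosseini and Erdogdu(2026)]{mousavi} A.~Mousavi-Hosseini and M.~A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.
\bibitem[Novikoff(1962)]{novikoff} A.~B.~J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem[Rad et~al.(2026)]{rad} A.~Rad, K.~Filom, D.~Keivan, P.~Mohajerin Esfahani, and E.~Kamalinejad. Rate or fate? RLV$^\varepsilon$R: Reinforcement learning with verifiable noisy rewards. arXiv:2601.04411, 2026.
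\bibitem[Shao et~al.(2024)]{shao} Z.~Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.
\bibitem[Stewart(1989)]{stewart} G.~W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra and its Applications}, 112, 1989.
\bibitem[Vaswani et~al.(2019)]{vaswani} S.~Vaswani, F.~Bach, and M.~Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. \emph{AISTATS}, 2019.
\bibitem[Wang et~al.(2026)]{wang} Z.~Wang, Y.~Chen, Y.~Li, and B.~Ding. Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945, 2026.
\bibitem[Williams(1992)]{williams} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8, 1992.
\bibitem[Wu et~al.(2024)]{wu} J.~Wu, P.~L. Bartlett, M.~Telgarsky, and B.~Yu. Large stepsize gradient descent for logistic loss. arXiv:2402.15926, 2024.
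\bibitem[Zhou et~al.(2026)]{zhou} H.~Zhou et al. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162, 2026.
\end{thebibliography}

\appendix
\section{Related Work}\label{app:rel}
\paragraph{Theory for GRPO.} The closest work is \citet{ge}, whose model we adopt. \citet{davis} identify the arcsine objective and its finite-group versions. \citet{rad} study a mean-field equation for one prompt. They find a $t^{-2}$ tail for the error when the reward variance vanishes in the limit, and a $t^{-1}$ tail otherwise. These exponents for the error are therefore theirs in that model. What we add, and have not seen elsewhere, is a proof for the discrete stochastic algorithm with general features and interacting prompts. \citet{heckel} compare prompt weightings through similar scalar equations. \citet{zhou} analyze the sampled gradient as a U-statistic, and \citet{bay} give the identity for the sampled update that we use in Appendix~\ref{app:group}.

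\paragraph{Softmax policy gradient.} \citet{mei} prove a non-uniform \L ojasiewicz inequality and the rate $\Theta(1/t)$ for tabular policies, and \citet{wang} extend this rate to stale rollouts. Our lower bounds for REINFORCE are log-linear counterparts. Other normalizations, such as division by the gradient norm, converge linearly in the tabular case \citep{mei21}, so we make no claim that GRPO is optimal among algorithms. With linear features, \citet{lin} obtain error $O(1/T)$ for a single bandit under conditions on the features. \citet{mousavi} obtain error $\tilde O(1/T)$ for variants of policy gradient under a margin condition. The loss of solvable prompts under binary rewards is the subject of a recent preprint \citep{lost}. We claim no priority for that phenomenon, and we have not compared our statements with those of that preprint in detail.

\paragraph{Techniques.} Lemma~\ref{lem:loj} is the commutative case of the weight-margin duality of \citet{burgisser}. Lemma~\ref{lem:split} adapts the decomposition of nonseparable data of \citet{ji}. Inequality \eqref{eq:rho} is a weighted strong growth condition, and the descent step based on it is standard \citep{vaswani}. The sign-pattern argument that proves it follows \citet{stewart}. Theorem~\ref{thm:group}(a) and Corollary~\ref{cor:global} use the perceptron argument of \citet{novikoff}, in the spirit of its use for logistic regression \citep{wu}.

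\section{Analysis of the Local Geometry}\label{app:geo}
\subsection{Proof of Lemma~\ref{lem:smooth}}
The quantity $-y^\top\nabla^2u_iy$ is the variance of $x_{ij}^\top y$ under the weights $s_{ij}/S_i$. Two entries of $X_iy$ differ by at most $\sqrt2\norm{X_iy}$. Hence this variance is at most $\frac12\norm{X_iy}^2$, and $(y^\top\nabla u_i)^2\le2\norm{X_iy}^2$. The Lipschitz bounds follow from \eqref{eq:grad} and $\nabla\log V_i=(1-2J_i)\nabla u_i$. Finally,
\[
\nabla^2F_i=\tfrac12\sigma_i(1-2J_i)\nabla u_i\nabla u_i^\top+\sigma_i\nabla^2u_i .
\]
Since $\sigma_i=\frac12\sin F_i$ and $1-2J_i=\cos F_i$, the two coefficients are at most $\frac18$ and $\frac12$ in absolute value. Each term thus contributes at most $\frac14\norm{X_iy}^2$. \qed

\subsection{Proof of Lemma~\ref{lem:loj}}
Fix $\theta$ and drop the index $i$. Choose $s'$ to maximize $\sum_js'_j$ subject to $0\le s'_j\le s_j(\theta)$ and $\sum_js'_jz_j=0$. For every $y$,
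\[
S(\theta+y)\ge\sum_js'_je^{-z_j^\top y}\ge\sum_js'_j(1-z_j^\top y)=\sum_js'_j ,
\]
so $\sum_js'_j\le S^*$. The convex hull of $\{z_j:s'_j<s_j\}$ misses the origin, since otherwise $s'$ could be increased. Therefore
\[
\norm{\nabla S}=\Big\lVert\sum_j(s_j-s'_j)z_j\Big\rVert\ge\gamma_i\sum_j(s_j-s'_j)\ge\gamma_i(S-S^*).
\]
Dividing by $S$ gives the first form, and multiplying by $J_i^2$ gives the second. \qed

\subsection{Auxiliary Lemma}
\begin{lemma}\label{lem:split}
Under Assumption~\ref{a:comp} there are vectors $\bth,w$ and sets $I_i$ of wrong answers with the following properties. First, $z_{ij}^\top w=0$ for $j\in I_i$ and $z_{ij}^\top w>0$ for $j\notin I_i$. Second, $\bar S_i:=\sum_{j\in I_i}s_{ij}$ is minimized at $\bth$, with value $S_i^*$. In particular,
\begin{equation}\label{eq:balance}
\sum_{j\in I_i}s_{ij}(\bth)z_{ij}=0\qquad\text{for every }i.
\end{equation}
\end{lemma}
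\begin{proof}
By compatibility there is a sequence $\theta^k$ with $S_i(\theta^k)\to S_i^*$ for all $i$. Each $z_{ij}^\top\theta^k$ is then bounded below. After passing to a subsequence, each converges in $(-\infty,\infty]$. Let $I_i$ consist of the $j$ with a finite limit, and let $\Pi$ be the orthogonal projection onto the span of $\{z_{ij}:i\in[n],\,j\in I_i\}$. Then $\Pi\theta^k$ converges to some $\bth$, and $\bar S_i(\bth)=\lim_kS_i(\theta^k)=S_i^*$. For large $k$, the vector $w=\theta^k-\Pi\theta^k$ has the first property. For every $\theta$ we then have $\bar S_i(\theta)=\lim_{s\to\infty}S_i(\theta+sw)\ge S_i^*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cancel}}
Since $\nabla J_i$ is a positive multiple of $-\nabla S_i$, inequality \eqref{eq:rho} is equivalent to the same inequality for the functions $S_i$.

Assume compatibility, and fix $\theta$ and $\lambda$. Define
\[
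\nu_{ij}=\lambda_i\big(s_{ij}(\theta)-s_{ij}(\bth)\big)\quad(j\in I_i),\qquad \nu_{ij}=\lambda_is_{ij}(\theta)\quad(j\notin I_i).
\]
By \eqref{eq:balance}, $-\lambda_i\nabla S_i(\theta)=\sum_j\nu_{ij}z_{ij}$, and we may assume that some $\nu_{ij}$ is nonzero. Let $y=\bth-\theta+sw$ with $s$ large. Whenever $\nu_{ij}\ne0$, we have $\operatorname{sign}(\nu_{ij})z_{ij}^\top y>0$. For $j\in I_i$ this follows from the monotonicity of the exponential, and for $j\notin I_i$ from $z_{ij}^\top w>0$. So the convex hull of these signed vectors misses the origin.

The set of all $\pm z_{ij}$ has finitely many subsets. Those convex hulls of its subsets that miss the origin therefore lie at distance at least some $\gamma_\pm>0$ from it, where $\gamma_\pm$ does not depend on $\theta$ or $\lambda$. Consequently
\[
\Big\lVert\sum_i\lambda_i\nabla S_i(\theta)\Big\rVert\ge\gamma_\pm\sum_{i,j}|\nu_{ij}|\ge\frac{\gamma_\pm}R\sum_i\lambda_i\norm{\nabla S_i(\theta)},
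\]
which gives \eqref{eq:rho} with $\rho=R^2/\gamma_\pm^2$.

Conversely, assume \eqref{eq:rho}, and let $\theta_\epsilon$ minimize $\sum_iS_i(\theta)+\epsilon\norm\theta^2$. Then $\epsilon\norm{\theta_\epsilon}^2\le\sum_iS_i(0)$, so $\sum_i\nabla S_i(\theta_\epsilon)=-2\epsilon\theta_\epsilon\to0$ as $\epsilon\to0$. By \eqref{eq:rho} each $\nabla S_i(\theta_\epsilon)$ tends to zero. By Lemma~\ref{lem:loj} each $S_i(\theta_\epsilon)$ tends to $S_i^*$. \qed

\section{Convergence Analysis under the Orthogonal Representation Assumption}\label{app:orth}
Under Assumption~\ref{a:orth}, an update on a prompt $k\ne i$ lies in the row space of $X_k$ and leaves $X_i\theta$ unchanged. At time $T$, prompt $i$ is thus in the state reached by $N\sim\mathrm{Bin}(T,1/n)$ consecutive updates on that prompt alone.

\subsection{Auxiliary Lemma}
The following lemma does not require orthogonality.
\begin{lemma}\label{lem:slow}
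If $\norm{\theta'-\theta}\le\eta R\xi$ with $0\le\xi\le\frac12$, then $1/V_i(\theta')\le(1+\kappa\xi)/V_i(\theta)$ for all $i$. The same holds for $\bar V$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:smooth} gives $V_i(\theta)\le e^{\eta R^2\xi}V_i(\theta')$, and $e^{\eta R^2\xi}\le1+\kappa\xi$ by convexity. Averaging over $i$ gives the claim for $\bar V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:re}}
By Lemma~\ref{lem:slow} with $\xi=V_i$, each update on prompt $i$ raises $1/V_i$ by at most $\kappa$. Hence $\E[1/V_i(\theta_T)]\le1/V_i(\theta_0)+\kappa T/n$. Now use Jensen's inequality, together with $1-J_i\ge V_i$ and $\norm{\nabla J_i}\ge\gamma_iV_i$. \qed

\subsection{Proof of Theorem~\ref{thm:orth}}
We drop the index $i$, except on $\gamma_i$, and let subscripts count the updates on this prompt. The function $u$ is concave and $\frac12\Xm^2$-smooth, and GRPO ascends it with step $\eta\sigma_l\le1/\Xm^2$. Hence $u_{l+1}\ge u_l+h_l$, where $h_l=\frac34\eta\sigma_l\norm{\nabla u_l}^2\le\frac32$. Since $1-e^{-h}\ge h/2$ on $[0,\frac32]$,
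\begin{equation}\label{eq:dec}
S_l-S_{l+1}\ge\tfrac38\eta\sigma_lS_l\norm{\nabla u_l}^2 .
\end{equation}
In particular $J_l$ is nondecreasing. Also $\nabla u_{l+1}=(I-\eta\sigma_lH_l)\nabla u_l$, where $H_l$ is the average of $-\nabla^2u$ along the step. As $0\preceq\eta\sigma_lH_l\preceq I$, the norm $\norm{\nabla u_l}$ is nonincreasing.

Let $k=\lceil T/(6n)\rceil$, so that $\eta\gamma_i^2k/8\ge2/\beta$. The hypothesis on $\beta$ and $\eta\gamma_i^2\le4$ give $T\ge120n$, and so $2k\le T/(2n)$. By the Chernoff bound, $N\ge2k$ with probability at least $1-e^{-T/(8n)}$. We work on this event.

\paragraph{The optimality gap.} Put $\Delta_l=S_l-S^*$ and $\epsilon=J^*-J_k$. We claim that $\epsilon\le2\sigma^*\beta+\beta^2$, and may assume $\epsilon>0$. Since $\sigma=\sqrt S/(1+S)$, inequality \eqref{eq:dec} and Lemma~\ref{lem:loj} give, for $l<k$,
\[
\omega(\Delta_l)(\Delta_l-\Delta_{l+1})\ge\tfrac38\eta\gamma_i^2,\qquad\text{where }\ \omega(x)=\frac{\sqrt{S^*+x}\,(1+S^*+x)}{x^2}.
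\]
The function $\omega$ is decreasing, so $\frac38\eta\gamma_i^2k\le\int_{\Delta_k}^{\Delta_0}\omega(x)\,dx$. Using $1+S^*=1/J^*$, $\sqrt{S^*+x}\le\sqrt{S^*}+\sqrt x$ and $2\sqrt{S^*}/x\le x^{-3/2}/J^*+x^{-1/2}$, we get
\[
\omega(x)\le\frac{\sqrt{S^*}}{J^*x^2}+\frac3{2J^*x^{3/2}}+\frac3{2\sqrt x}.
\]
We integrate, and use $\epsilon=\Delta_kJ_kJ^*\le\Delta_k(J^*)^2$, $\sigma^*=\sqrt{S^*}J^*$ and $\Delta_0\le1/J_0$. This yields
\[
\frac2\beta\le\frac{\eta\gamma_i^2k}8\le\frac{\sigma^*}\epsilon+\frac1{\sqrt\epsilon}+\frac1{\sqrt{J_0}} .
\]
The last term is at most $1/\beta$. So $\epsilon\le\sigma^*\beta+\beta\sqrt\epsilon\le\sigma^*\beta+\frac12\beta^2+\frac12\epsilon$, which proves the claim. The first bound of the theorem follows because $J_N\ge J_k$.

\paragraph{The gradient.} Since $\sigma^*\le\sqrt{J^*}$ and $\beta\le\sqrt{J^*}/5$, we have $\epsilon\le J^*/2$. For $k\le l<N$ it follows that $J_l\ge J_N/2$, and hence $\sigma_l^2\ge\sigma_N^2/2$. By \eqref{eq:dec} and $J_l^2S_l=\sigma_l^2$,
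\[
J_{l+1}-J_l\ge J_l^2(S_l-S_{l+1})\ge\tfrac38\eta\sigma_l^3\norm{\nabla u_l}^2\ge\tfrac18\eta\sigma_N^3\norm{\nabla u_N}^2=\frac{\eta\norm{\nabla J_N}^2}{8\sigma_N}.
\]
There are at least $k$ such increments, and their sum is at most $\epsilon$. Thus $\norm{\nabla J_N}^2\le8\sigma_N\epsilon/(\eta k)\le\frac12\gamma_i^2\beta\sigma_N\epsilon$. Finally, $\sigma_N^2\le(\sigma^*)^2+\epsilon\le(\sigma^*+\beta)^2$ and $\epsilon\le2\beta(\sigma^*+\beta)$, which gives the second bound. For the expectation, use $\norm{\nabla J_N}\le R$ outside the event. \qed

\section{Convergence Analysis without Orthogonality}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:re2}}
Apply Lemma~\ref{lem:slow} with $\xi=V_{i_t}(\theta_t)\le n\bar V(\theta_t)$. Each step raises $1/\bar V$ by at most $n\kappa$. The remaining claims follow from $1-J\ge\bar V$ and \eqref{eq:sandwich}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
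We first identify the possible limits. We then split the parameter into a component that converges and a component that moves off to infinity, and find the rate of each. The letters $c,C$ denote positive deterministic constants that may change from line to line.

\paragraph{Step 1: the limits.} Let $\Gamma_t=\sum_i\norm{g_i(\theta_t)}^2$. By Lemma~\ref{lem:smooth}, $\Phi$ is $\frac12\norm X^2$-smooth. By \eqref{eq:rho} with $\lambda_i=1/\sigma_i$, we have $\norm{\nabla\Phi(\theta_t)}^2\ge\Gamma_t/\rho$. Therefore
\[
\E_t\Phi(\theta_{t+1})-\Phi(\theta_t)\ge\frac\eta n\norm{\nabla\Phi(\theta_t)}^2-\frac{\eta^2\norm X^2}{4n}\Gamma_t\ge\frac\eta{2n\rho}\Gamma_t .
\]
Since $0<\Phi<n\pi$, summing gives \eqref{eq:sum}. Hence $\sum_t\Gamma_t<\infty$ almost surely. Smoothness also gives $|F_i(\theta_{t+1})-F_i(\theta_t)|\le C\Gamma_t$, so $J_i(\theta_t)$ converges to some $\ell_i$. Put $\psi_i=\sigma_i(1-S_i^*/S_i)$. Lemma~\ref{lem:loj} says that $\norm{g_i}\ge\gamma_i\psi_i$. So $\psi_i(\theta_t)\to0$, which rules out $0<\ell_i<J_i^*$.

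There are finitely many possible vectors $\ell$. Fix one, and let $\mathcal E$ be the event that it is the limit and that $\sum_t\Gamma_t<\infty$. The objects below are defined from this fixed $\ell$ on the whole probability space, so all processes are adapted. Asymptotic statements are made on $\mathcal E$.

\paragraph{Step 2: splitting the parameter.} Take $\bth,w,I_i,\bar S_i$ from Lemma~\ref{lem:split}, and let $B=\{i:0<\ell_i<1\}$. For $i\in B$ we have $\ell_i=J_i^*$ and $S_i^*>0$. Let $P$ be the orthogonal projection onto the span of $\{z_{ij}:i\in B,\,j\in I_i\}$, and put
\[
Q=I-P,\qquad\mathcal M=\bth+\operatorname{range}Q,\qquad y_t=P(\theta_t-\bth),\qquad\vth_t=\theta_t-y_t\in\mathcal M .
\]
For $i\in B$, equation \eqref{eq:balance} gives
\begin{equation}\label{eq:bregman}
S_i(\theta_t)-S_i^*\ge\bar S_i(\theta_t)-S_i^*=\sum_{j\in I_i}s_{ij}(\bth)\big(e^{-z_{ij}^\top y_t}-1+z_{ij}^\top y_t\big).
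\end{equation}
The left side tends to zero and every summand is nonnegative. So each of these $z_{ij}^\top y_t$ tends to zero, and $y_t\to0$. Consequently $J_i(\vth_t)\to\ell_i$ for all $i$.

Define $\mu_i=S_i-\bar S_i$ for $i\in B$, $\mu_i=\sigma_i$ for $i\notin B$, and $\mu=\sum_i\mu_i$. Write $g_i=h_i+f_i$, where $h_i=-(\sigma_i/S_i)\nabla\bar S_i$ for $i\in B$ and $h_i=0$ otherwise. Then $Qh_i=0$ everywhere, and $h_i=0$ on $\mathcal M$ by \eqref{eq:balance}. Thus $\nabla\Phi=f:=\sum_if_i$ on $\mathcal M$.

Each $f_i$ is a combination of some of the $z_{ij}$, with coefficients $\sigma_is_{ij}/S_i$. These coefficients have Lipschitz logarithms, as does every $\mu_i$ that is not identically zero. The coefficients sum to $\mu_i$ if $i\notin B$, and to at most $\mu_i/S_i^*$ if $i\in B$. Hence, whenever $\norm{\theta'-\theta}\le1$,
\begin{equation}\label{eq:f}
\norm{f_i(\theta)}\le C\mu(\theta),\qquad
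\norm{f_i(\theta')-f_i(\theta)}+|\mu(\theta')-\mu(\theta)|\le C\mu(\theta)\norm{\theta'-\theta}.
\end{equation}
Furthermore, for all large $t$,
\begin{equation}\label{eq:psi}
\psi_i\ge c\mu_i\quad\text{at both $\theta_t$ and $\vth_t$, for every } i.
\end{equation}
Indeed, if $i\notin B$ then either $S_i^*=0$ or $S_i\to\infty$. If $i\in B$, then $S_i-S_i^*\ge\mu_i$ and $\sigma_i/S_i$ has a positive limit.

\paragraph{Step 3: $\mu(\theta_t)=O(1/t)$.} The function $\mu$ is either identically zero, in which case there is nothing to prove, or everywhere positive. Let $m_t=\mu(\vth_t)>0$. By \eqref{eq:f} and $y_t\to0$, we have $\mu(\theta_t)=(1+o(1))m_t$. By \eqref{eq:psi}, $m_t^2\le C\Gamma_t$ for large $t$. So $U_t:=\sum_{s\ge t}m_s^2$ is finite and $m_t\to0$.

The projected iterate moves by
\[
\vth_{t+1}-\vth_t=\eta Qf_{i_t}(\theta_t)=\eta Qf_{i_t}(\vth_t)+o(m_t).
\]
This step has length $O(m_t)$ and stays in $\mathcal M$. Therefore \eqref{eq:f} gives, for large $t$,
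\begin{equation}\label{eq:incr}
|m_{t+1}-m_t|\le Cm_t^2,\qquad
\Phi(\vth_{t+1})-\Phi(\vth_t)=\frac\eta n\norm{Qf(\vth_t)}^2+\zeta_t+o(m_t^2),
\end{equation}
where $\zeta_t=\eta f(\vth_t)^\top Qf_{i_t}(\vth_t)-\frac\eta n\norm{Qf(\vth_t)}^2$. On the whole probability space, $\E_t\zeta_t=0$ and $|\zeta_t|\le Cm_t^2$.

\emph{The drift.} The functions $v\mapsto J_i(\bth+Qv)$ form a log-linear instance with features $Qx_{ij}$ and offsets $b_{ij}+x_{ij}^\top\bth$. Since $Qw=w$, they all tend to $J_i^*$ along $v=sw$ as $s\to\infty$. This instance is thus compatible and has the same optimal values. Applying Lemmas~\ref{lem:cancel} and~\ref{lem:loj} to it, and then \eqref{eq:psi}, we find for large $t$ that
\begin{equation}\label{eq:drift}
\norm{Qf(\vth_t)}^2\ge c\sum_i\norm{Qg_i(\vth_t)}^2\ge c\sum_i\psi_i(\vth_t)^2\ge cm_t^2 .
\end{equation}

\emph{The noise.} Let $M_t=\sum_{s<t}\zeta_s/m_s$. This is a square-integrable martingale, since each $M_t$ takes finitely many values. Its predictable quadratic variation is at most $C\sum_sm_s^2$. A square-integrable martingale converges almost surely on the event that this variation is finite, so $M_t$ converges almost surely on $\mathcal E$. Summation by parts gives
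\[
\sum_{s=t}^{k-1}\zeta_s=m_k(M_k-M_t)+\sum_{s=t}^{k-1}(m_s-m_{s+1})(M_{s+1}-M_t).
\]
Let $k\to\infty$ and use the first part of \eqref{eq:incr}. We obtain
\begin{equation}\label{eq:noise}
\Big|\sum_{s\ge t}\zeta_s\Big|\le CU_t\sup_{s\ge t}|M_s-M_t|=o(U_t).
\end{equation}

\emph{The rate.} Let $\Phi_\infty=\lim_t\Phi(\vth_t)$. Summing \eqref{eq:incr} from $t$ onwards, and using \eqref{eq:drift} and \eqref{eq:noise}, gives $\Phi_\infty-\Phi(\vth_t)\ge cU_t$ for large $t$.

On the other hand, each $F_i(\vth_t)$ is eventually within $C\mu_i(\vth_t)$ of its limit. For $i\notin B$ this holds because $\sigma_i=\frac12\sin F_i$ and the limit is $0$ or $\pi$. For $i\in B$ it holds because $F_i$ is a smooth function of $S_i$ near $S_i^*$, and $S_i-S_i^*=\mu_i$ on $\mathcal M$. Hence $U_t\le Cm_t$ for large $t$.

It follows that $U_{t+1}=U_t-m_t^2\le U_t-cU_t^2$. So $1/U_{t+1}\ge1/U_t+c$ for large $t$, and $U_t=O(1/t)$. Finally,
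\[
m_t\le\sum_{s\ge t}|m_{s+1}-m_s|\le CU_t=O(1/t).
\]

\paragraph{Step 4: the rate of $y_t$.} If $P=0$ then $y_t=0$, so assume $P\ne0$. By Step~3 and \eqref{eq:f},
\[
y_{t+1}=y_t+\eta h_{i_t}(\theta_t)+O(1/t).
\]
For $i\in B$ let $\bar u_i(y)=-\log\bar S_i(\bth+y)$. As in Lemma~\ref{lem:smooth}, this function is concave and $\frac12\Xm^2$-smooth, and it is maximized at $0$. Co-coercivity therefore gives $y^\top\nabla\bar u_i(y)\le-2\Xm^{-2}\norm{\nabla\bar u_i(y)}^2$. We have $\eta h_i(\theta_t)=\alpha_{i,t}\nabla\bar u_i(y_t)$, where $\alpha_{i,t}=\eta(\sigma_i\bar S_i/S_i)(\theta_t)$ is at most $\Xm^{-2}$ and tends to $\eta\sigma_i^*>0$. Hence
\[
\norm{y_t+\eta h_i(\theta_t)}^2\le\norm{y_t}^2-\alpha_{i,t}^2\norm{\nabla\bar u_i(y_t)}^2 .
\]
The matrix $-\sum_{i\in B}\nabla^2\bar u_i(0)=\sum_{i\in B}\sum_{j\in I_i}s_{ij}(\bth)z_{ij}z_{ij}^\top/S_i^*$ is positive definite on the range of $P$. Since $y_t\to0$, we have $\max_{i\in B}\norm{\nabla\bar u_i(y_t)}\ge c\norm{y_t}$ for large $t$.

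Let $\chi_t$ be the indicator that $i_t$ is the smallest index attaining this maximum. That index is determined by $\theta_t$, so the $\chi_t$ are independent Bernoulli$(1/n)$ variables. We have shown that, for some $c_0>0$ and all large $t$,
\begin{equation}\label{eq:y}
\norm{y_{t+1}}\le e^{-c_0\chi_t}\norm{y_t}+C/t .
\end{equation}
Let $L=\max\{16n,2n/c_0\}$. By the Chernoff bound, the $\lceil L\log t\rceil$ indicators preceding time $t$ contain at least $(\log t)/c_0$ ones, except with probability at most $t^{-2}$. The Borel--Cantelli lemma and \eqref{eq:y} give $\norm{y_t}=O(t^{-1}\log t)$.

Next let $k=\lceil(\log\log T)/c_0\rceil$. For large $T$, the interval $[T/2,T)$ contains at least $T/(3k)$ disjoint blocks of length $k$. The probability that no block consists entirely of ones is at most $\exp(-Tn^{-k}/(3k))$, which is summable in $T$. At the end of such a block, \eqref{eq:y} gives $\norm{y_t}\le e^{-c_0k}O(T^{-1}\log T)+O(1/T)$. Thus $\min_{T/2\le t\le T}\norm{y_t}=O(1/T)$.

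\paragraph{Step 5: conclusion.} If $i\notin B$, then $V_i(\theta_t)=\mu_i(\theta_t)^2=O(t^{-2})$. Since $\norm{\nabla J_i}\le RV_i$, and $|J_i-\ell_i|\le2V_i$ eventually, this proves (a).

If $i\in B$, then \eqref{eq:bregman} gives $J_i^*-J_i(\theta_t)\le S_i(\theta_t)-S_i^*=O(\norm{y_t}^2)+\mu_i(\theta_t)$. Also $\norm{\nabla J_i(\theta_t)}\le\norm{g_i(\theta_t)}=O(\norm{y_t}+1/t)$. Together with Step~4 and (a), this proves (b) and (c).

On a realizable instance $B$ is empty, so (a) gives the upper bound in (d). For the lower bound, apply Lemma~\ref{lem:slow} with $\xi=\sigma_{i_t}\le\sqrt{n\bar V}$. It gives
\begin{equation}\label{eq:lowGRPO}
\bar V(\theta_t)^{-1/2}\le\bar V(\theta_0)^{-1/2}+\kappa\sqrt n\,t ,
\end{equation}
and \eqref{eq:sandwich} completes the proof. \qed

\subsection{Auxiliary Lemma}
\begin{lemma}\label{lem:perc}
Let $p_{\min}=\min_iJ_i(\theta_0)$. For all $i$ and $\theta$, all $M\ge1$ and all $0\le\phi\le\sigma_i(\theta)$,
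\[
\phi\,\nabla u_i(\theta)^\top(\theta-\theta_0)\le\phi\big(2\log M+\log(1/p_{\min})\big)+1/M .
\]
\end{lemma}
\begin{proof}
Write $u=u_i(\theta)$. By concavity, $\nabla u_i(\theta)^\top(\theta-\theta_0)\le u-u_i(\theta_0)\le u+\log(1/p_{\min})$. Since $\phi\le\sigma_i(\theta)\le e^{-u/2}$, we have $\phi(u-2\log M)\le M^{-1}\sup_{x\ge0}xe^{-x/2}\le1/M$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:global}}
Choose $\nu\in(0,\gamma^2)$ with $z_{ij}^\top z_{kl}\ge-\nu$ whenever $i\ne k$. Let $\alpha_s=\eta\sigma_{i_s}(\theta_s)$ and $A_t=\sum_{s<t}\alpha_s$. An update on prompt $i$ does not decrease $u_i$, as in \eqref{eq:dec}. An update on another prompt lowers each $z_{ij}^\top\theta$, and hence $u_i$, by at most $\nu\alpha_s$. Thus $u_i(\theta_t)\ge u_i(\theta_0)-\nu A_t$.

Suppose that $\ell_i=0$. Theorem~\ref{thm:main}(a) gives $u_i(\theta_t)\le-2\log(t+1)+O(1)$, so
\begin{equation}\label{eq:A}
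2\log(t+1)\le\nu A_t+O(1)\qquad\text{for all }t .
\end{equation}
Here the constants may depend on the sample path. The vector $\theta_t-\theta_0$ is $A_t$ times a convex combination of the $z_{kl}$. Expanding its squared norm step by step, and using Lemma~\ref{lem:perc} with $M=s+1$ at step $s$, we get
\[
\gamma^2A_t^2\le\norm{\theta_t-\theta_0}^2\le4\sum_{s<t}\alpha_s\log(s+1)+O(A_t+\log t).
\]
By \eqref{eq:A} and $2\alpha_sA_s\le A_{s+1}^2-A_s^2$, the right side is at most $\nu A_t^2+O(A_t)$. This is impossible, because $\nu<\gamma^2$ and $A_t\to\infty$. So every $\ell_i$ equals $1$. Theorem~\ref{thm:main}(a), \eqref{eq:lowGRPO} and $1-J\ge\bar V$ now give $1-J(\theta_t)=\Theta(t^{-2})$.

\paragraph{Sharpness.} Fix $1<b<c$. Take $n=K=d=2$, zero offsets, and difference vectors $z_1=(1,0)$ and $z_2=(-b,D)$. The vector $(1,(1+b)/D)$ has inner product $1$ with both. So $\gamma^2\ge(1+(1+b)^2/D^2)^{-1}$, and $z_1^\top z_2=-b>-c\gamma^2$ once $D$ is large. Let
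\[
W=e^{u_2/2}/\sigma_1=e^{(u_2+u_1)/2}+e^{(u_2-u_1)/2}.
\]
An update on prompt 1 multiplies $W$ by at most $e^{-(b-1)\eta\sigma_1/2}\le1-c'\sigma_1$, for a constant $c'>0$. An update on prompt 2 multiplies it by at most $e^{\eta R^2\sigma_2}\le1+\kappa\sigma_2\le1+\kappa\sigma_1W$. So $W(\theta_t)$, stopped when it first reaches $W_*=\min\{1,c'/\kappa\}$, is a nonnegative supermartingale.

Start from $\theta_0=(0,-s)$ with $s$ large. By Ville's inequality, with probability at least $1-2e^{-Ds/2}/W_*$ we have $W(\theta_t)<1$ for all $t$. On this event $J_2(\theta_t)\le e^{u_2(\theta_t)}\le\frac14$ for all $t$, so $\ell_2=0$. \qed

\section{Analysis of Finite Groups}\label{app:group}
The centered rewards of a group sum to zero. The sampled update is therefore
\[
\theta_{t+1}=\theta_t+\eta\xi_t\hat z_t,\qquad\xi_t=\sqrt{\hat p(1-\hat p)}\le\tfrac12,
\]
where $\hat z_t$ is the average of $z_{i_tj}$ over the wrong outputs in the group \citep[cf.][]{bay}. If there are none, we set $\hat z_t=\nabla u_{i_t}(\theta_t)$. Given the past, $i_t$ and $\hat p$, the mean of $\hat z_t$ is $\nabla u_{i_t}(\theta_t)$ by \eqref{eq:grad}. For $G=\infty$ we take $\xi_t=\sigma_{i_t}(\theta_t)$ and $\hat z_t=\nabla u_{i_t}(\theta_t)$. Let $\phi_i(\theta)$ be the mean of $\xi_t$ given $\theta_t=\theta$ and $i_t=i$.

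\subsection{Auxiliary Lemma}
\begin{lemma}\label{lem:phi}
We have $\phi_i\le\min\{\sigma_i,\sqrt G\,V_i\}$ and $V_i\le32\phi_i^2+3\phi_i/\sqrt G$.
\end{lemma}
\begin{proof}
The case $G=\infty$ is trivial. Otherwise drop the indices and let $p$ be the success probability. We have $\E\xi^2=(1-1/G)V$, so $\phi\le\sigma$. A nonzero $\xi$ is at least $\sqrt{G-1}/G$, so $\phi\le G\,\E\xi^2/\sqrt{G-1}\le\sqrt G\,V$.

By symmetry assume $p\le\frac12$. Then $\E\xi^4\le\E\hat p^2=p^2+V/G\le4V^2+V/G$. H\"older's inequality gives $(V/2)^3\le(\E\xi^2)^3\le\phi^2\,\E\xi^4$. Hence $V^2\le32\phi^2V+8\phi^2/G$, and so $V\le32\phi^2+\sqrt{8/G}\,\phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:group}}
\paragraph{Upper bounds.} The first part of the argument allows any rule for choosing $i_t$. Let $A_T=\eta\sum_{t<T}\xi_t$ and $\bar A=\E A_T$. Every $\hat z_t$ lies in the convex hull of the $z_{ij}$, so $\norm{\theta_T-\theta_0}\ge\gamma A_T$. Also
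\[
\norm{\theta_{t+1}-\theta_0}^2\le\norm{\theta_t-\theta_0}^2+2\eta\xi_t\hat z_t^\top(\theta_t-\theta_0)+\tfrac12\eta^2R^2\xi_t .
\]
Take the expectation given the past and $i_t$, and apply Lemma~\ref{lem:perc} with $\phi=\phi_{i_t}(\theta_t)$ and $M=T$. Summing over $t$ and using Jensen's inequality, we obtain
\[
\gamma^2\bar A^2\le\big(4\log T+2\log(1/p_{\min})+\tfrac12\eta R^2\big)\bar A+2\eta .
\]
Since $\gamma\sqrt{2\eta}\le1+\frac12\eta R^2$, this quadratic inequality gives $\bar A\le\delta\eta T\varepsilon$. By Markov's inequality, with probability at least $1-\delta$ we have $\E_t\xi_t\le\varepsilon$ at $t=\tau$.

For GRPO, $\E_t\xi_t=\frac1n\sum_i\phi_i(\theta_t)$. Lemma~\ref{lem:phi} and $\sum_i\phi_i^2\le(\sum_i\phi_i)^2$ then give $\bar V(\theta_\tau)\le32n\varepsilon^2+3\varepsilon/\sqrt G$. For IS-GRPO we apply the argument with step size $\eta/2$, which at most doubles $\varepsilon$. There $\E_t\xi_t=\sum_i\sigma_i^2/\sum_i\sigma_i\ge\bar V^{1/2}$, so $\bar V(\theta_\tau)\le4\varepsilon^2$. Now \eqref{eq:sandwich} gives (a).

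\paragraph{Lower bounds.} For GRPO, Lemma~\ref{lem:phi} gives $\E_t\xi_t\le\min\{\bar V(\theta_t)^{1/2},\sqrt G\,\bar V(\theta_t)\}$. By Lemma~\ref{lem:slow} and induction on $t$,
\[
\E\,\bar V(\theta_t)^{-1/2}\le\bar V_0^{-1/2}+\kappa t,\qquad\E\,\bar V(\theta_t)^{-1}\le\bar V_0^{-1}+\kappa\sqrt G\,t .
\]
Without normalization the step is $\eta\xi_t^2\hat z_t$, and $\E_t\xi_t^2\le\bar V(\theta_t)$. The same lemma then gives $\E\,\bar V(\theta_t)^{-1}\le\bar V_0^{-1}+\kappa t$. Parts (b) and (c) follow from Markov's inequality and \eqref{eq:sandwich}. \qed

\end{document}
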